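\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{\bf Random Effects Suffice for Transfer Learning with Few Labels under Randomly Oriented Feature Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random effect calibration replaces the unknown difference between a source model and a target population by independent noise with a few parameters. Its coverage was originally proved for linear Gaussian models. We study a target obtained by applying the source model to distorted features, where the distortion is a positively homogeneous map in uniformly random orientation. For every source model and every feature distribution, we prove that the target law obeys the Chernoff bounds of an empirical distribution of $N$ independent draws from a random effect model, with the effect acting on the input of the source. Here $N$ is a universal constant times the smaller of the effective dimensions of the features and the distortion. When label densities are bounded, as they are in classification, the random effect model is within mean squared total variation $O(n/N)$ of the exact posterior predictive distribution from $n\ge1$ target labels, and this order is attained. If the fitted family approximates that model, its prediction sets have asymptotically nominal coverage on $e^{o(N)}$ prespecified subgroups of nonvanishing mass, and no procedure with $o(N)$ labels has asymptotically smaller risk for a bounded loss. Two parameters suffice for spherically symmetric features, a centered nondegenerate Lipschitz distortion, and a source that is regular under rescaling of its input. For general features and a bounded distortion, a mixture suffices, with only logarithmic dependence on the Lipschitz constant of the source.
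\end{abstract}

\noindent{\it Keywords:} Black-box model, Brascamp--Lieb inequality, Conditional coverage, Domain adaptation, Model calibration.

\section{Introduction}

A small hospital that receives a prediction model from a large one often has far fewer labeled patients than features. It cannot learn how the two populations differ in each coordinate, but it still needs accurate predictions and reliable prediction sets. The RECaST framework of \citet{hickey2022} treats the difference as noise. Each target observation receives an independent Cauchy random effect that multiplies the source output, and only two or three parameters are fitted. The proposal is meant for any source model. Its coverage theorem concerns linear Gaussian models observed repeatedly at one feature vector, and its support for nonlinear models is approximate and numerical.

This leaves two questions. The difference between the populations is a fixed object shared by all patients, so when can it be replaced by independent noise? And what is lost by doing so, compared with fine-tuning, pooling with source data, or any other use of the labels?

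We answer both for targets of the form ``source model applied to distorted features''. We call the distortion the {\em drift}. It is positively homogeneous, may be nonlinear, and has a uniformly random orientation relative to the source model and the feature distribution. The answers depend on one number, $N\asymp\min(r,d)$, where $r$ and $d$ are effective dimensions of the features and of the drift.

Our main result, Theorem \ref{thm:main}, says that the target law satisfies, up to a factor of two, the exponential moment bounds of the empirical distribution of $N$ independent draws from a random effect model. It requires no regularity of the source and no condition on the feature distribution. The effect acts on the {\em input} of the source. For a linear source and spherical features it induces exactly the Cauchy ratio behind RECaST. For a nonlinear source, calibrating the output can lose a constant amount of accuracy.

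The statistical consequences assume bounded label densities. Theorem \ref{thm:limit} shows that $o(N)$ labels cannot improve on the random effect model, even when they are chosen adaptively with full access to the source data. Theorem \ref{thm:fit} shows that a fitted version inherits this optimality, up to its approximation and estimation errors, and covers correctly on exponentially many subgroups. Proposition \ref{prop:approx} bounds those errors. In its simplest case, the features are Gaussian and the drift is an orthogonal matrix whose normalized trace stays away from $\pm1$. Then one parameter suffices for every classifier with a fixed number of classes, and a label count that grows arbitrarily slowly matches every competitor that has $o(p)$ labels in dimension $p$.

Multivariate and online versions of RECaST are developed in \citet{hickey2024}. Minimax theory for transfer usually assumes a difference that is simple enough to learn. It is sparse in \citet{li2022} and \citet{tian2023}, and smooth in the black-box settings of \citet{lizhang2026} and \citet{zhou2026}. Our setting is complementary, since the drift is too complex to learn. Tasks related by a linear operator are studied for linear regression in \citet{dar2022}, and random orientation is used to express independence of mechanisms in \citet{janzing2010}. The closest idea is the random shift model of \citet{jeong2024}; see also \citet{bansak2023}. There a population is randomly reweighted, and the shifted law fluctuates like a sample. We derive such behavior, in finite dimensions, from a single feature map that may be large and may make the two laws mutually singular. Some structure is needed for guarantees of our kind, because distribution-free coverage over rich classes of subgroups forces conservative sets \citep{barber2021}.

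The proof starts from the Brascamp--Lieb inequalities on the sphere and the orthogonal group \citep{carlen2004,barthe2011}. These concern a rotation evaluated on fixed subspaces. In our problem the inverse rotation is evaluated at a feature vector, and the rotation is then evaluated at a point that depends on the answer. The new step is an entropy inequality for such adaptive evaluations, Lemma \ref{lem:entropy}. The paving theorems of \citet{mss2015} extend it to arbitrary feature distributions.

Section \ref{sec:frame} develops the framework and states the main inequality. Section \ref{sec:limit} bounds what any transfer method can achieve. Section \ref{sec:sets} treats estimation and prediction sets, and Section \ref{sec:end} concludes. The main proofs are in the Appendix. Throughout, $c$ and $C$ are positive universal constants, and $\norm{\cdot}$ is the Euclidean or operator norm.

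\section{Input Random Effect Framework}\label{sec:frame}

Let $p\ge5$, let target features have distribution $\mu$ on $\R^p\setminus\{0\}$, and write $x^\circ=x/\norm{x}$. The source model generates a label at input $z$ as $h\{f(z),U\}$, where $f$ is the fitted predictor and $U$ is auxiliary noise. Denote the law of this label by $Q(\cdot\mid z)$. All maps are measurable.

A {\em drift} is a map $T:S^{p-1}\to\R^p$, extended by $T(x)=\norm{x}T(x^\circ)$. Matrices and ReLU networks without biases are examples. Let $R$ be uniform on $\SO(p)$ and put $T_R(x)=RT(R^\top x)$. Given $R$, target observations are independent, with
\begin{equation}\label{eq:target}
x_i\sim\mu,\qquad Y_i=h\big[f\{T_R(x_i)\},U_i\big].
\end{equation}
The same $R$ acts on every observation. Write $P_R$ for the law of $(x_i,Y_i)$ given $R$, and $P_R\psi$ for the corresponding mean of $\psi$.

The parameter perturbation in the simulations of \citet{hickey2022} is of this type. There $f$ depends on $z$ through $\theta_S^\top z$, and $\theta_T=\theta_S+\epsilon$ with $\epsilon\sim\mathcal N(0,\tau^2I)$. We can write $\theta_T=A^\top\theta_S$ with $A=I+\tau G/\norm{\theta_S}$ and $G$ a standard Gaussian matrix. Since $A$ and $RAR^\top$ have the same law, this is a mixture of models \eqref{eq:target}.

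Split the drift into radial and tangential parts,
\[
T(v)=\delta(v)\,v+\gamma(v)\,w(v),\qquad \gamma(v)\ge0,\quad \norm{w(v)}=1,\quad w(v)\perp v,
\]
with any measurable choice of $w(v)$ where $\gamma(v)=0$. Let $\vartheta(v)=(\delta(v),\gamma(v))$, and let $V$ be uniform on $S^{p-1}$. The {\em input random effect model} is
\begin{equation}\label{eq:re}
Y_i=h\big\{f(\delta_ix_i+\gamma_i\norm{x_i}W_i),U_i\big\},
\end{equation}
independently over $i$. Here $(\delta_i,\gamma_i)$ is a copy of $\vartheta(V)$ independent of $x_i$, and $W_i$ is conditionally uniform on the unit sphere of $x_i^\perp$. This is a measurement error model in the sense of \citet{berkson1950}. Denote its conditional label law by $\bar q(\cdot\mid x)$ and its joint law by $\bar P$. When $(\delta_i,\gamma_i)$ is held at a fixed value $\vartheta$, denote the conditional law by $q_\vartheta$.

For fixed $x$, the vectors $v=R^\top x^\circ$ and $Rw(v)$ are independent and uniform on their respective spheres. Hence $\bar P=\E P_R$. Thus \eqref{eq:re} is obtained from \eqref{eq:target} by redrawing $R$ for each observation, and the issue is how much this changes.

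If $f(z)=\theta_S^\top z$ and $\mu$ is spherically symmetric, then
\[
\frac{f(\delta x+\gamma\norm{x}W)}{f(x)}=\delta+\gamma\,\frac{\theta_S^\top W}{\theta_S^\top x^\circ}\sim\text{Cauchy}(\delta,\gamma),
\]
because $(\theta_S^\top x^\circ,\theta_S^\top W)$ has a rotationally invariant law in the plane. The RECaST distribution is therefore a marginal of \eqref{eq:re}.

Define the effective dimensions of the features and of the drift by
\[
r=\Big\|\int x^\circ x^{\circ\top}\mu(dx)\Big\|^{-1},\qquad
d=\max\Big\{t:\ \sup_{\norm{u}=1}\E\exp\big[t\{u^\top w(V)\}^2\big]\le2\Big\}.
\]
Always $1\le r\le p$ and $d\ge\log2$. Gaussian features $\mathcal N(0,I)$ and independent random signs both have $r=p$. The next lemma evaluates $d$.

\begin{lemma}\label{lem:drift}
Suppose $T(v)=\delta_0v+\Delta(v)$, where $\Delta$ is $L$-Lipschitz on the sphere and $\E\Delta(V)=0$. Let $\bar\vartheta=(\bar\delta,\bar\gamma)=\E\vartheta(V)$. Then
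\[
\E\norm{\vartheta(V)-\bar\vartheta}^2\le CL^2/p\qquad\text{and}\qquad d\ge cp\bar\gamma^2/L^2.
\]
If $T$ is a matrix $A$ and $A_0=A-(\mathrm{tr}A/p)I\neq0$, then $d\ge c\norm{A_0}_F^2/\norm{A_0}^2$.
\end{lemma}

Our main result holds for all $\mu$ and $T$.

\begin{theorem}\label{thm:main}
There is a universal $c_0>0$ such that, with $N=c_0\min(r,d)$, every $\psi:\R^p\times\R^p\to[-1,1]$ satisfies
\begin{equation}\label{eq:main}
\E\exp\Big[N\int\psi\{x,T_R(x)\}\,\mu(dx)\Big]\le2\exp\Big[N\int\log\E e^{\psi\{x,T_R(x)\}}\,\mu(dx)\Big].
\end{equation}
Consequently, for every source model and every function $\psi(x,y)$ with values in $[-1,1]$,
\begin{equation}\label{eq:mgf}
\E\exp(NP_R\psi)\le2\,(\bar Pe^{\psi})^N.
\end{equation}
If $\psi(x,y)$ takes values in $[0,1]$, then for every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\Pr(|P_R\psi-\bar P\psi|>\varepsilon)\le4e^{-N\varepsilon^2}.
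\end{equation}
\end{theorem}

For integer $N$, the quantity $(\bar Pe^\psi)^N$ is exactly what the left side of \eqref{eq:mgf} would be if $P_R$ were the empirical distribution of $N$ draws from $\bar P$. Concentration of measure on $\SO(p)$ gives bounds of the form \eqref{eq:tail} for Lipschitz models, but they deteriorate with the Lipschitz constant. Theorem \ref{thm:main} applies equally to trees, hard classifiers and deep networks.

The form \eqref{eq:main} also composes, which allows drift at every layer of a network.

\begin{corollary}\label{cor:layers}
Let $z_0=x$ and $z_j=T^{(j)}_{R_j}\{\varphi_j(z_{j-1})\}$ for $j=1,\dots,\ell$, with independent uniform rotations $R_j$ and maps $\varphi_j$ that take nonzero values in spaces of dimension at least five. Let $\mathcal E$ be the event that, for every $j$, both $T^{(j)}$ and the law of $\varphi_j(z_{j-1})$ under $x\sim\mu$ have effective dimension at least $s$. Then, with $N=c_0s$ and $|\psi|\le1$,
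\[
\E\Big[\one_{\mathcal E}\exp\Big\{N\int\psi(x,z_\ell)\,\mu(dx)\Big\}\Big]\le2^\ell\exp\Big\{N\int\log\E e^{\psi(x,z_\ell)}\,\mu(dx)\Big\}.
\]
\end{corollary}

\section{Limits of Transfer}\label{sec:limit}

From now on we assume {\em bounded label densities}: there is a probability measure $\lambda$ with respect to which $Q(\cdot\mid z)$ has density $Q(y\mid z)\le B$ for all $z$. For finitely many labels, $B$ can be the number of labels. For a continuous response $f(z)+\sigma U$ with Gaussian $U$ and $|f|\le F$, one can take $B=1+2F/(\sigma\sqrt{2\pi})$. We identify conditional laws with their $\lambda$-densities. Write $\TV_x(q,q')$ for the total variation distance at $x$, and $\TV(q,q')$ for its $\mu$-average.

An {\em $n$-label procedure} starts with any information independent of $R$. This may include the source data, $Q$, $T$, $\mu$, and unlimited unlabeled features. It chooses $n$ feature vectors, at random or adaptively, and observes their target labels. Let $D$ be everything it sees. The exact posterior predictive density is
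\[
q_D(y\mid x)=\E\big[Q\{y\mid T_R(x)\}\mid D\big].
\]

\begin{theorem}\label{thm:limit}
Under \eqref{eq:target} with label densities bounded by $B$, every $n$-label procedure satisfies
\begin{equation}\label{eq:post}
\E\int\TV_x^2(q_D,\bar q)\,\mu(dx)\le\frac{2\log(2B^n)}{N}.
\end{equation}
Moreover, for any function $\psi_D(x,y)\in[0,1]$ chosen on the basis of $D$ and any $\varepsilon>0$,
\begin{equation}\label{eq:adapt}
\Pr(|P_R\psi_D-\bar P\psi_D|>\varepsilon)\le4B^ne^{-N\varepsilon^2}.
\end{equation}
\end{theorem}

Take $\psi_D$ to be the loss of a fitted rule. Then \eqref{eq:adapt} says that, unless $n\log B$ is of order $N$, its true target risk is close to its risk in the random effect model. The Bayes rule of that model minimizes the latter.

The order of \eqref{eq:post} is attained. Let $\mu$ be uniform on the coordinate vectors $e_1,\dots,e_r$ with $r<p$, let the source label be $\one\{z_p>0\}$, and let $\gamma(V)>0$ almost surely. Then $\bar q(1\mid x)=1/2$, while $q_D(1\mid x)\in\{0,1\}$ at every feature vector already observed. For a random sample of size $n\le r$, the left side of \eqref{eq:post} is at least
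\[
\tfrac14\{1-(1-1/r)^n\}\ge n/(8r).
\]
This matches the upper bound whenever $d$ is at least of order $r$. The dependence on $d$ cannot be dropped either. If $T(v)=e_1$ for all $v$ and the source label is $\one\{z_1>0\}$, then one target label determines all the others.

It also matters that the effect acts on the input. Take $\mu=\mathcal N(0,I)$ with $p$ even, and let $T$ rotate each of $p/2$ coordinate planes by $\pi/4$. Then $\delta=\gamma=2^{-1/2}$ and $N\asymp p$. Let $f(z)=z_1z_2$ and let the source label be $\one\{f(z)>0\}$. The first two coordinates of $\norm{x}W$ are asymptotically independent standard normals, so $\bar q(1\mid x)$ converges in $L^1$ to
\[
\tfrac12\big[1+\{2\Phi(x_1)-1\}\{2\Phi(x_2)-1\}\big],
\]
where $x_1,x_2$ are the first two coordinates of $x$ and $\Phi$ is the normal distribution function. This limit is continuous and varies along the curves $x_1x_2=t$ for $t\ne0$. It therefore has positive $L^1$ distance from the functions of $x_1x_2$. Every predictive law that depends on $x$ only through $f(x)$ stays a fixed distance from $\bar q$. By \eqref{eq:post}, it also stays a fixed distance from $q_D$ when $n=o(p)$.

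\section{Prediction Sets}\label{sec:sets}

\subsection{Model and Estimation}

The law of $\vartheta(V)$ is unknown and must be estimated from a random target sample of size $n$. Let $\mathcal Q$ be a fixed list of $k$ candidate conditional densities, such as the $q_\vartheta$ over a grid. Its approximation error is
\[
\omega=\min_{q\in\mathcal Q}\TV(q,\bar q).
\]
We use the minimum distance method of \citet{yatracos1985}. Let $\mathcal A$ consist of the sets $\{(x,y):q'(y\mid x)>q''(y\mid x)\}$ with $q',q''\in\mathcal Q$. Define
\[
\psi_{q,A}(x,y)=\one_A(x,y)-\int\one_A(x,y')\,q(y'\mid x)\,\lambda(dy'),
\]
and let $\widehat q$ minimize $\max_{A\in\mathcal A}|n^{-1}\sum_i\psi_{q,A}(x_i,Y_i)|$ over $q\in\mathcal Q$.

For each $q\in\mathcal Q$, fix a prediction set $\Gamma_q(x)$ of probability $1-\alpha$ under $q(\cdot\mid x)$, randomized if necessary. For a loss with values in $[0,1]$, let $a_q(x)$ be an action minimizing expected loss under $q(\cdot\mid x)$, which we assume exists. Write $\mathrm{Risk}_R(a)$ for the expected loss of a rule $a$ under $P_R$. Actions may be sets, so a bounded combination of set size and miscoverage is one possible loss.

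\subsection{Remarks on Implementation}

To simulate from $q_\vartheta(\cdot\mid x)$, draw $W$ and evaluate the source at $\delta x+\gamma\norm{x}W$. This needs neither source data nor access to the internals of $f$. The estimator does not use $\mu$ or $T$. An unknown noise scale can be added to the grid. The guarantees below assume that the integrals are computed exactly, and we make no claim about running time.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:fit}
Assume \eqref{eq:target} with label densities bounded by $B$, and let $n\le N$. Fix subgroups $G_1,\dots,G_M\subset\R^p$ independently of $R$. Fix also a competing $n'$-label procedure, which outputs a rule $a_D$. For $\eta\in(0,1)$ put
\[
\varepsilon=3\omega+C\sqrt{\log(2k/\eta)/n}.
\]
With probability at least $1-\eta$ over $R$ and the data, $\TV(\widehat q,\bar q)\le\varepsilon$ and
\begin{align}
\max_{j\le M}\ \mu(G_j)\,\big|P_R\{Y\in\Gamma_{\widehat q}(x)\mid x\in G_j\}-(1-\alpha)\big|&\le\varepsilon+C\sqrt{(\log M)/N},\label{eq:cover}\\
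\mathrm{Risk}_R(a_{\widehat q})-\mathrm{Risk}_R(a_D)&\le2\varepsilon+C\sqrt{(n'\log B)/N}.\label{eq:risk}
\end{align}
\end{theorem}

Neither $M$ nor $n'$ is tied to our own sample size $n$. The number of subgroups may be $e^{o(N)}$, and the competitor may have $o(N/\log B)$ labels.

There is also a guarantee for individuals. Let $D$ now be our own sample and $(\widetilde x,\widetilde Y)$ a new observation. Averaging over the posterior of $R$, \eqref{eq:post} and the triangle inequality give
\[
\E\big|\Pr\{\widetilde Y\in\Gamma_{\widehat q}(\widetilde x)\mid\widetilde x,D\}-(1-\alpha)\big|\le\E\,\TV(\widehat q,\bar q)+\sqrt{2\log(2B^n)/N}.
\]

It remains to exhibit short lists with small $\omega$. Suppose $\norm{T(v)}\le a$ on the sphere, and let $\Theta=\{(\delta,\gamma):\gamma\ge0,\ \delta^2+\gamma^2\le a^2\}$.

\begin{proposition}\label{prop:approx}
Assume label densities bounded by $B$.

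\smallskip\noindent{\rm(a) Two parameters.} Let $\mu$ be spherically symmetric, and let $T$ be as in Lemma \ref{lem:drift} with $\bar\gamma>0$. Suppose that, for $s,s'\in[0,a]$,
\begin{equation}\label{eq:radial}
\int\TV\{Q(\cdot\mid sx),Q(\cdot\mid s'x)\}\,\mu(dx)\le K|s-s'|.
\end{equation}
Then the $q_\vartheta$ over an $n^{-1/2}$-net of $\Theta$ form a list with $\log k\le C\log(2+an)$ and
\[
\omega\le C\big(K+a\sqrt B/\bar\gamma^2\big)\big(Lp^{-1/2}+n^{-1/2}\big).
\]
If $\norm{T(v)}=1$ on the sphere, condition \eqref{eq:radial} is not needed. The bounds then hold with $a=1$, $K=0$, and a net of the one-parameter family $\delta^2+\gamma^2=1$.

\smallskip\noindent{\rm(b) General features.} Let $\mu$ be arbitrary, and let $T$ be any drift bounded by $a$. Suppose $\TV(q_\vartheta,q_{\vartheta'})\le K\norm{\vartheta-\vartheta'}$ on $\Theta$, with $K>0$ and $\Lambda:=\log(2+aKn)\le n$. Then there is a list of finite mixtures of the $q_\vartheta$, not depending on $T$, for which
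\[
\varepsilon\le C(B\Lambda/n)^{1/4}+C\sqrt{\log(2/\eta)/n}.
\]
\end{proposition}

Condition \eqref{eq:radial} constrains only the response of the source to rescaling its input. It holds with $K=0$ for scale-invariant classifiers. It holds with $K=\int|f|\,d\mu/4$ for a logistic link applied to any positively homogeneous score $f$. In (b), a source that is $K_1$-Lipschitz in total variation gives $K=K_1\int\norm{x}\,d\mu$. Since only $\log K$ enters, a Lipschitz constant that is exponential in the depth of a network adds only a term linear in the depth to the required sample size.

\section{Concluding Remarks}\label{sec:end}

Under randomly oriented drift and bounded label densities, a random effect model extracts asymptotically all the predictive information in $o(N)$ target labels, whatever the source model. This supports the central idea of RECaST and identifies the input as the place for the effect when the source is nonlinear. We do not claim validity of the original Cauchy output model for nonlinear sources.

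Random orientation is a substantive assumption. The guarantees hold for most orientations, and they need not hold for one chosen adversarially. They are informative only when neither the features nor the drift are dominated by a few directions. The constant $c_0$ from our proof is far too small for numerical use, and we report no experiments. Natural next steps are a practical value of $c_0$ and a theory that combines fixed effects for dominant directions with random effects for the rest.

\appendix
\section{Proofs}

Write $\Pi_E$ for the orthogonal projection onto a subspace $E$. Let $\pi$ be the uniform law of a rotation, and let $\nu\ll\pi$. For functions $\xi,\zeta$ of the rotation, $H(\xi)$ is the Kullback--Leibler divergence of the law of $\xi$ under $\nu$ from its law under $\pi$. Likewise, $H(\xi\mid\zeta)$ is the $\nu$-average of the divergence between the conditional laws. We use the chain rule and the variational inequality $\E_\nu g(\xi)\le H(\xi)+\log\E_\pi e^{g(\xi)}$. Two published results are needed.

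\medskip\noindent{\bf Brascamp--Lieb inequality} \citep[Proposition 9]{barthe2011}. Suppose that $E_i$ are finitely many subspaces of $\R^j$, that $c_i>0$, and that $\sum_ic_i\Pi_{E_i}\preceq I$. If $O$ is uniform on $\SO(j)$ and $F_i\ge0$ depends only on the restriction $O|_{E_i}$, then
\begin{equation}\label{eq:BL}
\E\prod_iF_i^{c_i/2}\le\prod_i(\E F_i)^{c_i/2}.
\end{equation}
Take $F_i$ to be the density of $O|_{E_i}$ under $\nu$ and apply the variational inequality, as in \citet{carlen2009}. This gives the first of
\begin{equation}\label{eq:BLent}
\sum_ic_iH(O|_{E_i})\le2H(O),\qquad\sum_ic_iH(\Pi_{E_i}W)\le2H(W).
\end{equation}
In the second, the reference law of $W$ is uniform on $S^{j-1}$. It follows from the first by writing $W=O^\top e_1$, since $\Pi_EW$ is a function of $O|_E$.

\medskip\noindent{\bf Paving} \citep[Corollary 1.5 and Theorem 6.1]{mss2015}. (i) If $\sum_iu_iu_i^\top=I$ and $\norm{u_i}^2\le1/b$ for an integer $b$, the indices can be split into $b$ classes, each with $\norm{\sum u_iu_i^\top}\le4/b$. The same holds if $\sum_iu_iu_i^\top\preceq I$, by adding short vectors. (ii) The indices of a symmetric matrix $A$ with zero diagonal can be split into $36^4$ classes whose principal submatrices have norm at most $\norm{A}/6$.

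\medskip
Call unit vectors $x_1,\dots,x_m$ a {\em block} if $m\le\min(d,p/20)$ and their Gram matrix has eigenvalues in $[1/2,3/2]$. For a block define
\[
v_i=R^\top x_i,\qquad w_i=w(v_i),\qquad W_i=Rw_i.
\]
Then $T_R(x_i)$ is a function of $(v_i,W_i)$. Under $\pi$, these two vectors are independent and uniform on $S^{p-1}$ and on the unit sphere of $x_i^\perp$. For $J\subset\{1,\dots,m\}$ let
\[
E_J=\mathrm{span}(x_j:j\in J),\qquad V_J=R^\top E_J,\qquad v_J=(v_j)_{j\in J}.
\]

\begin{lemma}\label{lem:good}
For a block and a set $J$, let $\mathcal G_J$ be the event that $\sum_{i\in J}w_iw_i^\top\preceq21I$ and $\norm{\Pi_{V_J}w_i}^2\le1/2$ for all $i\in J$. This event depends only on $v_J$, and $\pi(\mathcal G_J^c)\le2e^{-2m}$.
\end{lemma}

\begin{proof}
For the first condition we use Gaussian smoothing and the variational inequality, following \citet{zhivotovskiy2024}, with \eqref{eq:BL} in place of independence. For $g\in\R^p$ put
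\[
\kappa(g)=\log\E\exp[\{g^\top w(V)\}^2/4],\qquad
\Xi(g)=\frac13\sum_{i=1}^m\{(g^\top w_i)^2/4-\kappa(g)\}.
\]
Since $\sum_i\frac23x_ix_i^\top\preceq I$, inequality \eqref{eq:BL} for $R^\top$ gives $\E_\pi e^{\Xi(g)}\le1$. By Markov's inequality, outside an event of probability $e^{-2m}$, the integral of $e^{\Xi}$ against $\mathcal N(0,I)$ is at most $e^{2m}$.

Suppose this bound holds. Let $u$ be any unit vector and $g\sim\mathcal N(\sqrt{2d}\,u,I)$. This law has divergence $d$ from $\mathcal N(0,I)$, so $\E_g\Xi(g)\le d+2m$. For a standard normal $Z$ we have $\E e^{(Z+t)^2/4}=\sqrt2\,e^{t^2/2}$. Jensen's inequality and the definition of $d$ then give $\E_g\kappa(g)\le\log(2\sqrt2)$. Also $\E_g(g^\top w_i)^2\ge2d(u^\top w_i)^2$. Hence
\[
\frac d6\sum_{i=1}^m(u^\top w_i)^2\le d+2m+\frac m3\log(2\sqrt2)\le\frac72d,
\]
which proves the first condition.

For the second, note that $\norm{\Pi_{V_J}w_i}=\norm{\Pi_{E_J}W_i}$. Its square exceeds $1/2$ with probability $\Pr(\chi^2_{|J|-1}>\chi^2_{p-|J|})$, for independent chi-squared variables. The Chernoff bound with parameter $1/4$ shows that this is at most $2^{m/2}(3/2)^{-19m/2}\le e^{-3m}$. Finally $me^{-3m}\le e^{-2m}$.
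\end{proof}

\begin{lemma}\label{lem:entropy}
For a block of size $m$, suppose that $\log(d\nu/d\pi)$ takes values in an interval of length at most $m$. Then
\[
\sum_{i=1}^mH(v_i,W_i)\le2019\,H(R)+26.
\]
\end{lemma}

\begin{proof}
The density of $\nu$ and all its conditional densities are at most $e^m$. Hence every divergence below is at most $m$. By \eqref{eq:BLent} for $R^\top$,
\begin{equation}\label{eq:first}
\sum_iH(v_i)\le3H(R).
\end{equation}
It remains to bound the sum of $h_i=H(W_i\mid v_i)$. The difficulty is that each term conditions on a different variable. We pass to a common conditioning variable $v_J$, where $J$ contains each index independently with probability $1/12$.

{\em Step 1: projection onto $E_J$ retains at most half of $h_i$ on average.} Fix $i$ and condition on $i\in J$. The lower bound on the Gram matrix gives $\Pi_{E_J}\preceq2\sum_{j\in J}x_jx_j^\top$. Let $F_J=E_J\cap x_i^\perp$. For $u\perp x_i$ we have $\Pi_{F_J}u=\Pi_{E_J}u$, and therefore
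\[
\E_J\big(\norm{\Pi_{F_J}u}^2\mid i\in J\big)\le\frac2{12}\sum_{j\ne i}(x_j^\top u)^2\le\frac14\norm{u}^2.
\]
Apply the second inequality in \eqref{eq:BLent} on the sphere of $x_i^\perp$, conditionally on $v_i$, with weights $4\Pr(J\mid i\in J)$. This yields
\begin{equation}\label{eq:half}
\E_J\big\{H(\Pi_{E_J}W_i\mid v_i)\mid i\in J\big\}\le h_i/2.
\end{equation}

{\em Step 2: the rest of $h_i$ is controlled by conditioning on $v_J$.} Let $i\in J$. The vector $\Pi_{E_J}W_i$ is a function of $v_J$, because $x_j^\top W_i=v_j^\top w(v_i)$. Under $\pi$ and given $v_J$, the rotation is uniform among those that map each $v_j$ to $x_j$ for $j\in J$. Its restriction to $V_J^\perp$ is thus a fixed isometry onto $E_J^\perp$ composed with a uniform element of $\SO(V_J^\perp)$.

It follows that, under $\pi$ and given $v_J$, the vector $W_i-\Pi_{E_J}W_i$ is uniform on the sphere in $E_J^\perp$ of radius $(1-\norm{\Pi_{E_J}W_i}^2)^{1/2}$. So the reference law of $W_i$ given $v_J$ depends only on $\Pi_{E_J}W_i$. Convexity of the divergence in its first argument now gives
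\[
H(W_i\mid v_i,\Pi_{E_J}W_i)\le H(W_i\mid v_J).
\]
By the chain rule, $h_i\le H(\Pi_{E_J}W_i\mid v_i)+H(W_i\mid v_J)$. Average over $J$ given $i\in J$, use \eqref{eq:half}, and subtract the finite quantity $h_i/2$. Summing over $i$ gives
\begin{equation}\label{eq:common}
\sum_ih_i\le24\,\E_J\sum_{i\in J}H(W_i\mid v_J).
\end{equation}

{\em Step 3: given $v_J$, the evaluation points are fixed.} Fix $J$ and a value of $v_J$ in $\mathcal G_J$. For $i\in J$, let $\widetilde w_i$ be the unit vector in the direction of $\Pi_{V_J^\perp}w_i$. These vectors are fixed by the conditioning, $W_i$ is a function of $R\widetilde w_i$, and $\sum_{i\in J}\widetilde w_i\widetilde w_i^\top\preceq42I$. Apply the first inequality in \eqref{eq:BLent} on $\SO(V_J^\perp)$. It bounds the sum of the conditional divergences of the $W_i$ by $84$ times the conditional divergence of $R$.

For values of $v_J$ outside $\mathcal G_J$, that sum is at most $m^2$. Lemma \ref{lem:good} gives $\nu(\mathcal G_J^c)\le e^m\cdot2e^{-2m}$, and $H(R\mid v_J)\le H(R)$. Thus
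\[
\sum_{i\in J}H(W_i\mid v_J)\le84H(R)+2m^2e^{-m}.
\]
Since $48m^2e^{-m}\le26$, this and \eqref{eq:common} give $\sum_ih_i\le2016H(R)+26$. Add \eqref{eq:first} to finish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\phi_x(R)=\psi\{x,T_R(x)\}-\log\E e^{\psi\{x,T_R(x)\}}$. Then $\E e^{\phi_x}=1$, and $\phi_x$ ranges over an interval of length at most two. We must show that $\E\exp(N\int\phi_x\,d\mu)\le2$.

First suppose that $x_1^\circ,\dots,x_m^\circ$ form a block. Let $\nu$ have density proportional to $\exp(\sum_i\phi_{x_i}/2019)$. Each $\phi_{x_i}$ is a function of $(v_i,W_i)$, so $\E_\nu\phi_{x_i}\le H(v_i,W_i)$. By Lemma \ref{lem:entropy},
\begin{equation}\label{eq:block}
\log\E\exp\Big(\frac1{2019}\sum_i\phi_{x_i}\Big)=\frac1{2019}\sum_i\E_\nu\phi_{x_i}-H(R)\le\frac{26}{2019}<\log2.
\end{equation}

Now set $s=\min(r,d)$, $C_1=3\cdot36^4+40$ and $c_0=1/(2019C_1)$. If $s<20$, then $N\le1$ and Jensen's inequality proves the claim. Suppose $s\ge20$. By the strong law and Fubini's theorem, there is a sequence $x_1,x_2,\dots$ such that
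\[
\frac1M\sum_{i\le M}x_i^\circ x_i^{\circ\top}\to\int x^\circ x^{\circ\top}d\mu,\qquad
\frac1M\sum_{i\le M}\phi_{x_i}(R)\to\int\phi_x(R)\,d\mu\quad\text{for almost every }R.
\]
For large $M$ we have $\sum_{i\le M}x_i^\circ x_i^{\circ\top}\preceq bI$ with $b=\lceil2M/r\rceil\le3M/r$.

Paving (i), applied to $x_i^\circ/\sqrt b$, splits the indices into $b$ classes whose Gram matrices have norm at most four. Each Gram matrix minus the identity has zero diagonal and norm at most three. Paving (ii) therefore splits each class into $36^4$ subclasses with Gram eigenvalues in $[1/2,3/2]$. Cut each subclass into pieces of size $\lfloor s/20\rfloor\ge s/40$, with at most one smaller piece. Since $s\le d$ and $s\le p$, each piece is a block. The number of blocks is
\[
\ell\le36^4b+40M/s\le C_1M/s.
\]
By \eqref{eq:block} and convexity of the exponential, $\E\exp\{(2019\ell)^{-1}\sum_{i\le M}\phi_{x_i}\}\le2$. Since $N/M\le(2019\ell)^{-1}$, Jensen's inequality gives $\E\exp\{(N/M)\sum_{i\le M}\phi_{x_i}\}\le2$. Fatou's lemma proves \eqref{eq:main}.

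For \eqref{eq:mgf}, apply \eqref{eq:main} to $(x,z)\mapsto\int\psi(x,y)\,Q(dy\mid z)$. Then use Jensen's inequality in $y$ and in $x$. For \eqref{eq:tail} we may take $\varepsilon\le1$. Apply \eqref{eq:mgf} to $\pm2\varepsilon(\psi-1/2)$. Hoeffding's lemma and Markov's inequality bound each tail by $2\exp\{N(\varepsilon^2/2-2\varepsilon^2)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:layers}]
The preceding proof allows a different test function at each index. It therefore applies unchanged when the drift acts on a function of $x$ while the test still depends on $x$ itself. By Jensen's inequality it also applies with any smaller $N$. The condition defining $\mathcal E$ at layer $j$ depends only on $R_1,\dots,R_{j-1}$. Condition on $R_1,\dots,R_{\ell-1}$ and apply \eqref{eq:main} to $R_\ell$. This costs a factor of two and replaces $\psi$ by $\log\E_{R_\ell}e^{\psi(x,z_\ell)}$, a function of $(x,z_{\ell-1})$ with values in $[-1,1]$. Repeat for the earlier layers.
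\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
We use concentration on the sphere \citep{ledoux2001}: an $L$-Lipschitz function differs from its mean by more than $t$ with probability at most $Ce^{-cpt^2/L^2}$.

Centering gives $\norm{\Delta(v)}\le2L$. Hence $\delta(v)-\delta_0=v^\top\Delta(v)$ is $3L$-Lipschitz, and the tangential part $\gamma(v)w(v)=\Delta(v)-\{v^\top\Delta(v)\}v$ is $6L$-Lipschitz. This proves the variance bound.

For a unit vector $u$, the mean of $\gamma(V)u^\top w(V)$ equals $-\E\{V^\top\Delta(V)\,u^\top V\}$, which is at most $2L/\sqrt p$ in absolute value. We may assume $\bar\gamma>0$. For $0<t\le1$,
\begin{align*}
\Pr\{|u^\top w(V)|>t\}&\le\Pr\{\gamma(V)<\bar\gamma/2\}+\Pr\{|\gamma(V)u^\top w(V)|>t\bar\gamma/2\}\\
&\le C\exp(-cp\bar\gamma^2t^2/L^2).
\end{align*}
For $t>1$ the probability is zero. Integrating this tail gives the bound on $d$.

For a matrix, take $\Delta=A_0$ and $L=\norm{A_0}$. Then $\bar\gamma^2=\norm{A_0}_F^2/p-\E\norm{\vartheta(V)-\bar\vartheta}^2$. Thus $d\ge c\norm{A_0}_F^2/L^2-C$, and combining this with $d\ge\log2$ proves the last claim.
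\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We change measure as in the max-information argument of \citet{dwork2015}. Run the same procedure with labels drawn independently from $\lambda$. In that experiment $D$ is independent of $R$, so Theorem \ref{thm:main} applies conditionally on $D$. The true law of $(R,D)$ has density $\prod_{i\le n}Q\{Y_i\mid T_R(x_i)\}\le B^n$ with respect to the law in that experiment. Hence \eqref{eq:tail} gives \eqref{eq:adapt}.

In the same way, for $|\psi_D|\le1$, inequality \eqref{eq:mgf} gives $\E\exp\{N(P_R\psi_D-\log\bar Pe^{\psi_D})\}\le2B^n$. By Jensen's inequality,
\begin{equation}\label{eq:var}
\E\big(P_R\psi_D-\log\bar Pe^{\psi_D}\big)\le\log(2B^n)/N.
\end{equation}
With the convention $0/0=0$, take
\[
\psi_D=\frac{q_D-\bar q}{2(q_D+\bar q)},\qquad \mathcal D=\iint\frac{(q_D-\bar q)^2}{q_D+\bar q}\,d\lambda\,d\mu.
\]
Then $\E(P_R\psi_D\mid D)-\bar P\psi_D=\mathcal D/2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we also have
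\[
\log\bar Pe^{\psi_D}\le\bar P\psi_D+\bar P\psi_D^2\le\bar P\psi_D+\mathcal D/4.
\]
So the left side of \eqref{eq:var} is at least $\E\mathcal D/4$. By the Cauchy--Schwarz inequality, $\int\TV_x^2(q_D,\bar q)\,d\mu\le\mathcal D/2$. This proves \eqref{eq:post}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
Let $Z$ be the maximum of $|n^{-1}\sum_i\psi_{q,A}(x_i,Y_i)-\bar P\psi_{q,A}|$ over the at most $k^3$ pairs $(q,A)$. Hoeffding's inequality given $R$ compares each average with $P_R\psi_{q,A}$, and \eqref{eq:tail} compares this with $\bar P\psi_{q,A}$. Since $n\le N$, a union bound gives $Z\le C\sqrt{\log(2k/\eta)/n}$ with probability at least $1-\eta/4$.

Let $q^*$ attain $\omega$, so that $|\bar P\psi_{q^*,A}|\le\omega$ for all $A$. The minimizing property of $\widehat q$ gives $|\bar P\psi_{\widehat q,A}|\le\omega+2Z$ for all $A\in\mathcal A$. For $A=\{\widehat q>q^*\}$,
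\[
\TV(\widehat q,q^*)=\bar P\psi_{q^*,A}-\bar P\psi_{\widehat q,A}\le2\omega+2Z.
\]
Thus $\TV(\widehat q,\bar q)\le3\omega+2Z$.

Next apply \eqref{eq:tail} to the $kM$ functions $\one_{G_j}(x)\Pr\{y\in\Gamma_q(x)\}$, where the probability is over the randomization of the set. With probability at least $1-\eta/4$, their means under $P_R$ and $\bar P$ all differ by at most $C\sqrt{\log(2kM/\eta)/N}$. For $q=\widehat q$, the mean under $\bar P$ is within $\TV(\widehat q,\bar q)$ of $(1-\alpha)\mu(G_j)$. This gives \eqref{eq:cover}.

Finally apply \eqref{eq:tail} to the losses of the $k$ rules $a_q$, and \eqref{eq:adapt} to the loss of $a_D$. With probability at least $1-\eta/2$, each of these risks under $P_R$ is within $C\sqrt{\{n'\log B+\log(2k/\eta)\}/N}$ of the corresponding risk under $\bar P$. The rule $a_{\widehat q}$ is optimal under $\widehat q$. Its risk under $\bar P$ therefore exceeds that of any other rule by at most $2\TV(\widehat q,\bar q)$. This gives \eqref{eq:risk}, after enlarging the constant in $\varepsilon$.
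\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
(a) Write $\vartheta=(s\cos\phi,s\sin\phi)$ with $\phi\in[0,\pi]$, and write $q_{s,\phi}$ for $q_\vartheta$. Let $(s_0,\phi_0)$ correspond to $\bar\vartheta$. The vector $x\cos\phi+\norm{x}W\sin\phi$ has law $\mu$, so \eqref{eq:radial} gives $\TV(q_{s,\phi},q_{s_0,\phi})\le K|s-s_0|$.

Regularity in the angle is automatic. Consider the operator $S_\phi F(v)=\E F(v\cos\phi+W\sin\phi)$ on $L^2(S^{p-1})$, with $W$ uniform on the unit sphere of $v^\perp$. It commutes with rotations, so it acts as a scalar $g_j(\phi)$ on spherical harmonics of degree $j$. Evaluating it on $(v_1+\mathrm iv_2)^j$ at $e_1$ shows that
\[
g_j(\phi)=\E(\cos\phi+\mathrm i\xi\sin\phi)^j,
\]
where $\xi$ is one coordinate of a uniform point on $S^{p-2}$. Put $\rho^2=1-(1-\xi^2)\sin^2\phi$. Since $j\rho^{j-1}\le1/(1-\rho)\le2/(1-\rho^2)$,
\[
|g_j'(\phi)|\le\E\,j\rho^{j-1}\le\frac2{\sin^2\phi}\,\E\frac1{1-\xi^2}=\frac2{\sin^2\phi}\cdot\frac{p-3}{p-4}\le\frac4{\sin^2\phi}.
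\]
Integrate this bound if $|\phi-\phi_0|\le\frac12\sin\phi_0$, and use $|g_j|\le1$ otherwise. In both cases
\[
\norm{S_\phi-S_{\phi_0}}\le16|\phi-\phi_0|/\sin^2\phi_0.
\]
Condition on $\norm{x}$ and set $F_y(v)=Q(y\mid s\norm{x}v)$, so that $q_{s,\phi}(y\mid x)=S_\phi F_y(x^\circ)$. We have $\int\norm{F_y}_{L^2}^2\,\lambda(dy)\le B$. The Cauchy--Schwarz inequality therefore gives, for every $s$,
\begin{equation}\label{eq:angle}
\TV(q_{s,\phi},q_{s,\phi_0})\le8\sqrt B\,|\phi-\phi_0|/\sin^2\phi_0.
\end{equation}
Now $|\phi-\phi_0|\le\pi\norm{\vartheta-\bar\vartheta}/s_0$, $\sin\phi_0=\bar\gamma/s_0$ and $s_0\le a$. Hence
\[
\TV(q_\vartheta,q_{\bar\vartheta})\le\big(K+8\pi a\sqrt B/\bar\gamma^2\big)\norm{\vartheta-\bar\vartheta}.
\]
Apply this to the net point nearest $\bar\vartheta$, and to $\vartheta(V)$ using $\bar q=\E q_{\vartheta(V)}$ and Lemma \ref{lem:drift}. The net can be chosen with at most $C(1+a\sqrt n)^2$ points.

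If $\norm{T(v)}=1$, every $\vartheta(v)$ has $s=1$. Compare $q_{\vartheta(V)}$ and the nearest net point with $q_{1,\phi_0}$, using only \eqref{eq:angle}.

(b) We use Maurey's sampling argument \citep{pisier1981}. Let $V_1,\dots,V_J$ be independent copies of $V$. The variance of $q_{\vartheta(V)}(y\mid x)$ is at most $B\bar q(y\mid x)$, so
\[
\E\,\TV\Big(\frac1J\sum_{j\le J}q_{\vartheta(V_j)},\ \bar q\Big)\le\frac12\iint\sqrt{B\bar q/J}\,d\lambda\,d\mu\le\frac12\sqrt{B/J}.
\]
Some realization satisfies this bound. Moving its $J$ parameter values to a $1/(Kn)$-net of $\Theta$ adds at most $1/n$. Let $\mathcal Q$ consist of all equally weighted mixtures of $J$ net points, with repetitions allowed. Then $\omega\le\frac12\sqrt{B/J}+1/n$ and $\log k\le CJ\Lambda$. Choose $J=\lceil\sqrt{Bn/\Lambda}\rceil$, which is at most $2\sqrt{Bn/\Lambda}$ because $B\ge1$ and $\Lambda\le n$.
\end{proof}

\end{document}
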